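# Möbius Ladder Inequalities for Multicommodity Disconnecting Sets: A Corrected Facet Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aneja and Ke (2007) state that every Möbius ladder inequality defines a facet of the multicommodity disconnecting set polytope. The inequalities are valid, but the facet statement is false. This note gives three counterexamples and a short proof of the statement under three additional conditions, none of which can be omitted. The corrected theorem covers every instance in which the original construction works. It also gives facets for parameter values at which that construction always fails.

**Keywords**—Directed multicuts, Set covering, Polytope, Facets, Möbius ladders

## 1. INTRODUCTION

Let $G=(V,A)$ be a directed network with $m$ arcs, and let $K$ be a set of source-sink pairs, each consisting of two distinct nodes. A multicommodity disconnecting set (MDS) is a set of arcs that meets every path from a source to its own sink. The convex hull of the incidence vectors of these sets is denoted by $\mathcal P$.

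The main theoretical result of Aneja and Ke (2007), their Lemma 3, concerns a Möbius ladder $M$. This is a union of $k$ source-sink paths that overlap cyclically, $r$ at a time. The result asserts that $\sum_{a\in M}x_a\ge\lceil k/r\rceil$ defines a facet of $\mathcal P$. Its proof assigns a vector to each arc and leaves much of the verification of feasibility and linear independence to the reader. I know of no later proof or correction.

The closest related results concern set covering. Sassano (1989) showed that the rank inequality of the $k\times k$ circulant matrix with $r$ consecutive ones per row defines a facet exactly when $r$ does not divide $k$. The method used below compares tight solutions that differ by one exchange. It is the critical edge method of Chvátal (1975), developed for covering problems and independence systems in Sassano (1989), Cornuéjols and Sassano (1989) and Laurent (1989). Condition (C3) below is the usual condition for lifting a variable with coefficient zero. For undirected multicuts it appears in Lemma 3.9 of Chimani et al. (2021).

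**The published statement is false, so it cannot be proved at full strength.** Section 2 proves validity for all ladders, and the facet property under conditions (C1)–(C3). The proof uses no outside result. It replaces the selection of $m$ independent vectors by a single observation: certain sets $W_i$ and $W_{i+1}$ share an arc. Section 3 shows that the facet property can fail if any one of the three conditions is dropped.

## 2. AN INTEGER PROGRAMMING FORMULATION

Paths and subnetworks are identified with their arc sets. Write $x(H)=\sum_{a\in H}x_a$ and $H+a=H\cup\{a\}$. If $\Omega$ is the set of simple paths from a source to its own sink, then $\mathcal P$ is the convex hull of the solutions of

$$x(P)\ge1\quad(P\in\Omega),\qquad x\in\{0,1\}^A. \tag{1}$$

A set $C\subseteq H$ *disconnects* $H$ if $H\setminus C$ contains no path of $\Omega$. Equivalently, $C\cup(A\setminus H)$ is an MDS. As in Aneja and Ke (2007), it is assumed throughout that no path of $\Omega$ is a single arc.

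**Lemma 1.** The dimension of $\mathcal P$ is $m$.

**Proof.** The set $A$ and the $m$ sets $A\setminus\{a\}$ are MDSs, and their incidence vectors differ from that of $A$ by the $m$ unit vectors. ∎

The following network $N(k,r)$, with $2\le r<k$, serves as a running example. Indices are always read modulo $k$. Take the directed cycle $u_1,v_1,\dots,u_k,v_k$, with arcs $b_i=(u_i,v_i)$ and $d_i=(v_i,u_{i+1})$. For each $i$, add a source-sink pair $(s_i,t_i)$ of new nodes and two *terminal arcs* $(s_i,u_{i-r+1})$ and $(v_i,t_i)$. The only path for this pair is

$$P_i:\quad s_i,\ u_{i-r+1},\ v_{i-r+1},\ \dots,\ u_i,\ v_i,\ t_i .$$

The paths through $b_i$ are $P_i,\dots,P_{i+r-1}$, and those through $d_i$ are $P_{i+1},\dots,P_{i+r-1}$. Each terminal arc lies on one path. When $r$ does not divide $k$, the network therefore satisfies the next definition.

**Definition 1** (Aneja and Ke (2007)). Let $2\le r<k$, where $r$ does not divide $k$. Let $P_1,\dots,P_k$ be distinct paths of $\Omega$, none having a proper subpath in $\Omega$. Their union $M$ is a *Möbius ladder* if:

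1. the common part $\hat P_i=P_i\cap\dots\cap P_{i+r-1}$ is a nonempty subpath for each $i$;
2. the sets $\hat P_1,\dots,\hat P_k$ are pairwise disjoint;
3. any $r$ of the paths that share an arc are cyclically consecutive.

No arc lies on more than $r$ of these paths, since otherwise property 3 would place it in two different sets $\hat P_i$.

Write $k=hr+\rho$ with $1\le\rho<r$. The Möbius ladder inequality is

$$x(M)\ge h+1. \tag{2}$$

Choose an arc $b_i\in\hat P_i$ for each $i$. The paths through it are exactly $P_i,\dots,P_{i+r-1}$. Put

$$W_i=P_i\cap\dots\cap P_{i+\rho-1},\qquad T_i=\{b_{i+\rho},\ b_{i+\rho+r},\ \dots,\ b_{i+\rho+(h-1)r}\}.$$

The $h$ arcs of $T_i$ meet the $hr$ paths $P_{i+\rho},\dots,P_{i+k-1}$ and miss the $\rho$ paths that define $W_i$. Hence, for each $e\in W_i$, the set $T_i+e$ has $h+1$ arcs and meets all $k$ paths. The additional conditions are:

* **(C1)** Every arc of $M$ lies on $\rho$ consecutive paths, that is, $M=W_1\cup\dots\cup W_k$.
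* **(C2)** For every $i$ and every $e\in W_i$, the set $T_i+e$ disconnects $M$.
* **(C3)** For every $a\in A\setminus M$, some set of $h+1$ arcs of $M$ disconnects $M+a$.

Condition (C1) is automatic if $\rho=1$. Condition (C2) is automatic if $P_1,\dots,P_k$ are the only paths of $\Omega$ in $M$. Condition (C3) is vacuous if $A=M$, and Lemma 3 verifies it in further cases.

**Theorem 1.** Inequality (2) is valid for every Möbius ladder. Under (C1)–(C3) it defines a facet of $\mathcal P$.

**Proof.** An MDS meets all $k$ paths, and each arc meets at most $r$ of them. So it has at least $\lceil k/r\rceil=h+1$ arcs in $M$.

Assume (C1)–(C3). The face $F$ defined by (2) is nonempty by (C2). Let $\pi^{\mathrm T}x=\pi_0$ be any equation that holds on $F$.

For $a\notin M$, take a set $C$ given by (C3). Then $C\cup(A\setminus M)$ is an MDS in $F$, and it remains one when $a$ is omitted. Hence $\pi_a=0$.

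Now (C2) gives $\pi_e=\pi_0-\pi(T_i)$ for every $e\in W_i$, so $\pi$ is constant on $W_i$. Since $\rho<r$,

$$b_i\in W_i\cap W_{i+1}.$$

The $k$ constants therefore have a common value $\lambda$. By (C1), $\pi$ equals $\lambda$ on all of $M$, and then $\pi_0=\lambda(h+1)$. Thus every equation holding on $F$ is a multiple of $x(M)=h+1$. So $\dim F=m-1$, and $F$ is a facet by Lemma 1. ∎

The rest of this section examines the conditions and is not needed for Theorem 1.

**Lemma 2.** If (2) defines a facet, then (C3) holds and every arc of $M$ lies on at least $\rho$ of the paths $P_i$.

**Proof.** By Lemma 1, the only hyperplane containing the facet is $x(M)=h+1$. Since $|M|\ge2$, no coordinate is constant on the facet.

If $a\notin M$, some MDS in the facet therefore omits $a$. Its $h+1$ arcs in $M$ disconnect $M+a$.

If $a\in M$, some MDS in the facet contains $a$. Its other $h$ arcs in $M$ meet at most $hr$ of the paths, so $a$ meets at least $\rho$. ∎

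Call an arc $(u,v)\notin M$ a *chord* if some $P_j$ visits $u$ and later $v$. Call an arc $a\notin M$ *idle* if it lies on no path of $\Omega$ contained in $M+a$.

**Lemma 3.** Assume (C2). The requirement in (C3) holds for every idle arc and, if $\rho=1$, for every chord.

**Proof.** For an idle arc, any set $T_i+e$ with $e\in W_i$ will do.

Let $\rho=1$, let $(u,v)$ be a chord of $P_j$, and let $R$ be the part of $P_j$ from $u$ to $v$. No arc joins a source to its own sink, so there is an arc $e\in P_j\setminus R$. Since $W_j=P_j$, the set $C=T_j+e$ disconnects $M$. It also avoids $R$, because $T_j$ misses $P_j$. Thus $u$ already reaches $v$ in $M\setminus C$, and adding the chord connects no new pair. ∎

Theorem 1 and Lemmas 2 and 3 give the following exact criteria.

**Corollary 1.** Suppose that $P_1,\dots,P_k$ are the only paths of $\Omega$ in $M$ or, more generally, that (C2) holds.

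1. If $k\equiv1\pmod r$, then (2) defines a facet if and only if (C3) holds. In particular, it defines a facet if every arc outside $M$ is idle or a chord.
2. If the paths through each arc of $M$ are cyclically consecutive, then (2) defines a facet if and only if (C1) and (C3) hold.

Part 1 covers both examples of Aneja and Ke (2007), which have $(k,r)=(3,2)$ and $(4,3)$.

Theorem 1 also gives a facet for every admissible pair $(k,r)$. Delete the terminal arcs of $N(k,r)$ and use $(u_{i-r+1},v_i)$ as the source-sink pairs. Every arc then lies on at least $r-1\ge\rho$ consecutive paths, there are no other paths in $\Omega$, and $A=M$.

The counting argument for validity, the sets $T_j+e$ for $\rho=1$, and the choice of $e$ for a chord come from Aneja and Ke (2007). Whatever the value of $\rho$, their proof uses the sets

$$\{b_{j+1},\ b_{j+r+1},\ \dots,\ b_{j+(h-1)r+1}\}+e,\qquad e\in P_j .$$

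If $\rho\ge2$, this construction fails in every ladder, because the choice $e=b_j$ leaves $P_{j-1}$ intact. If $\rho=1$, then (C1) holds, the feasibility claimed for these sets gives (C2), and the feasibility claimed for the vectors assigned to outside arcs gives (C3). Theorem 1 thus includes every instance in which their construction works.

## 3. COUNTEREXAMPLES

Each example below satisfies Definition 1 and exactly two of (C1)–(C3), and in each of them (2) does not define a facet. In $N(k,r)$, the nodes $u_i$ and $v_i$ lie on the same paths $P_j$ as the arc $b_i$. The examples therefore remain ladders if "disjoint" and "share" in Definition 1 are taken to refer to nodes.

**Example 1: (C1) fails.** Let $G=M=N(5,3)$. Each commodity has exactly one path, and the inequality is $x(M)\ge2$. A terminal arc meets one of the five paths, and any second arc meets at most three. So no MDS of two arcs contains a terminal arc. Ten of the twenty variables vanish on the face, which is therefore not a facet.

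More generally, Corollary 1 shows that the ladder $N(k,r)$ gives a facet if and only if $k\equiv1\pmod r$.

**Example 2: (C2) fails.** Let $G=M=N(3,2)$, and add the three pairs $(s_i,t_{i-1})$ to $K$. The inequality is $x(M)\ge2$. The three new paths $s_i,u_{i-1},v_{i-1},t_{i-1}$ are pairwise arc-disjoint. Hence $x(M)\ge3$ on $\mathcal P$, and the face is empty.

**Example 3: (C3) fails.** Let $M=N(3,2)$. Add a node $z$, the arc $a=(z,v_1)$, and the pairs $(z,u_2)$ and $(z,t_1)$. The only paths of $\Omega$ inside $M$ are still $P_1,P_2,P_3$. An MDS that omits $a$ must contain $(v_1,u_2)$ and $(v_1,t_1)$. Neither arc lies on $P_3$, so that MDS has at least three arcs in $M$. Thus $x_a=1$ on the face $x(M)=2$, which is therefore not a facet.

## 4. CONCLUSIONS

Möbius ladder inequalities are always valid, so their use as cutting planes is unaffected. They need not define facets, even when the ladder is the whole network and each commodity has a single path. Under (C1)–(C3) they do, by a short exchange argument.

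Given (C2), the other two conditions are necessary and sufficient when $k\equiv1\pmod r$, and also when the paths through each arc are consecutive. No complete classification is claimed outside these cases.
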